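# Minimax Bounds for Sparse 2SLS with a Limited Number of Adaptive Questions per First-Stage Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error bound of Zhu (2018) for $l_1$-regularized two-stage least squares multiplies the first-stage error by the $l_1$-norm of the structural coefficients. We determine how much of this accumulation can be avoided by procedures that extract at most $s$ numbers (indices or exact inner products) from each endogenous regressor, in any number of adaptive rounds. Consider well-conditioned Gaussian triangular models with $p$ regressors, $d$ instruments and $k_1$-sparse first stages. The coefficient vector is $k_2$-sparse, with $l_2$-norm at most $1$ and $l_1$-norm at most $R$. Put $L=\log d$ and $k_*=k_1\wedge k_2$. If $n\gtrsim k_1k_2L$ and $1\vee k_2\sqrt{L/n}\le R\le\sqrt{k_2}$, the minimax squared error has order
$$\frac{k_2L}{n}+\min\Big\{\frac{R^2k_*L}{n},\ Rk_*\sqrt{\frac{L}{ns}},\ \frac{k_2}{s}\Big\}.$$
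Without the $l_1$ restriction, the sample size threshold for consistency has order $k_2L(1\vee k_1^2/s)$. These statements assume $n\le p$, $2p\le d\le p^2$, $k_1\lesssim s\le n/L^4$ and $k_2\vee s\le p^{1/10}$, with $k_1,k_2\ge2$ ($k_1\ge5$ for the threshold).

*JEL Classification:* C13, C31, C36

*Keywords:* Endogeneity; two-stage least squares; sparsity; minimax lower bounds; interactive procedures

## 1 Introduction

This paper asks how accurately a sparse structural equation can be estimated when its first-stage equations are handled one at a time. The model is
$$Y_i=X_i\beta^*+\epsilon_i,\qquad X_{ij}=Z_{ij}\pi_j^*+\eta_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,p. \tag{1}$$
Here $Z_{ij}$ is a $1\times d$ vector of instruments for the $j$th regressor, and $\epsilon_i$ may be correlated with the $\eta_{ij}$. Each $\pi_j^*$ has at most $k_1$ nonzero entries, and $\beta^*$ has at most $k_2$.

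The high-dimensional 2SLS estimator (H2SLS) of Zhu (2018) fits every first-stage equation by the Lasso and then runs a Lasso of $Y$ on the fitted values. With bounded eigenvalues and variances, her Theorem 2.1 bounds the $l_2$-error by a multiple of
$$\sqrt{k_2}\,T_0,\qquad T_0\asymp(|\beta^*|_1\vee1)\sqrt{k_1\log(d\vee p)/n}. \tag{2}$$
The factor $|\beta^*|_1$ arises because the errors of the separate fits add up.

Related bounds are given by Lin, Feng and Li (2015) and by Gold, Lederer and Tao (2020). The latter ask whether the second-stage rate can be substantially improved, and Zhu (2013) points to the need for a minimax lower bound. Moment estimators that keep the raw regressors avoid the factor under sensitivity conditions (Gautier, Rose and Tsybakov, 2018; Belloni, Hansen and Newey, 2022).

One might hope to repair the two-stage method cheaply. After seeing the second stage, one can return to the first-stage equations, de-bias some coefficients, refit, and repeat. We study all such schemes together. A procedure sees the outcome and the instruments, and may put $s$ adaptively chosen questions to each regressor.

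Under the restrictions listed in the abstract, we find the minimax risk of these procedures up to constants. When $k_1\le k_2$, the bound (2) can be lowered to $T_0+\sqrt{k_2\log d/n}$. It can be lowered no further until $s$ exceeds $n/(|\beta^*|_1^2\log d)$, however many rounds are used. We also show that, with $s\asymp k_1$ and no $l_1$ restriction, the product $k_1k_2\log d$ is a necessary sample size.

Our lower bounds belong to the study of estimation under communication constraints. Braverman et al. (2016) and Acharya et al. (2022) treat interactive sparse estimation when different parties hold different observations. In our problem they hold different variables. The closest result of that kind is due to Hadar, Liu, Polyanskiy and Shayevitz (2019): two parties exchanging $B$ bits estimate a correlation with minimax squared error of order $1/B$. Sahasranand and Tyagi (2021) use hypercontractivity for a related testing problem, and Tan and Han (2026) study sparse covariance estimation.

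The difficulty here is that the signal is one of the *observed* instruments, so every question can be tailored to the list of candidates. We prove that a limited number of questions cannot distinguish a weak instrument shared by many equations from an unobserved common shock. This is a soft-covering statement in the sense of Wyner (1975) and Han and Verdú (1993), but for an interactive channel that is chosen after the codebook has been seen.

Section 2 states the results and Section 3 describes what remains open. The proofs are in Appendices A and B.

**Notation.** We write $|v|_q$ for the $l_q$-norm, $|v|_0$ for the number of nonzero entries, and $\|\cdot\|_{\rm op}$ for the operator norm. The vector $X_j\in\mathbb R^n$ is the $j$th regressor, and $X_{ij}^*=Z_{ij}\pi_j^*$. Throughout, $L=\log d$ and $k_*=k_1\wedge k_2$. The constants $c,C,C_0,C_1,\dots$ and those implicit in $\asymp$ depend only on the constant $\kappa$ below.

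## 2 Estimation with a budget for each first-stage equation

A procedure observes $Y$, all the instruments, and an independent random seed. At each step it uses these and the earlier answers to choose an equation $j$ and a question of one of two types:

- **(a)** the value at $X_j$ of any measurable map $\mathbb R^n\to\{1,\dots,d\}$;
- **(b)** the exact value of $u^TX_j$, for any $u\in\mathbb R^n$.

Its output is any measurable function of what it has seen. Let $\mathcal A_s$ be the class of procedures that put at most $s$ questions to each equation. Computation and the order of the questions are unrestricted.

**Remark.** Suppose every first-stage Lasso retains at most $t<d$ instruments. Then $t+1$ questions of type (a) identify them, and $t$ questions of type (b) determine the Lasso and post-Lasso fits exactly. Any second stage based on those fits is then free. Sparse-eigenvalue arguments give $t=O(k_1)$ with high probability (Belloni and Chernozhukov, 2013, Theorem 3). De-biasing one coefficient, as in equation (40) of Zhu (2018), costs one more question per equation.

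**Assumption 2.1.** The draws of $(Z_{i1},\dots,Z_{ip},\eta_i,\epsilon_i)$ are i.i.d. and jointly centered Gaussian, with instruments independent of errors. For a fixed $\kappa$ exceeding a universal constant:

(i) the eigenvalues of ${\rm Cov}(X_i^*)$ and of every ${\rm Cov}(Z_{ij})$ lie in $[1/\kappa,\kappa]$;

(ii) $\|{\rm Cov}(\eta_i)\|_{\rm op}\le\kappa$ and ${\rm Var}(\epsilon_i)\le\kappa$;

(iii) $\max_j|\pi_j^*|_0\le k_1$ and, for a given $R\in[1,\sqrt{k_2}]$,
$$\beta^*\in\mathcal B:=\{b:|b|_0\le k_2,\ |b|_2\le1,\ |b|_1\le R\}.$$

Let $\mathcal P$ be this class of distributions, and define
$$\mathcal R(s)=\inf_{\hat\beta\in\mathcal A_s}\ \sup_{P\in\mathcal P}E_P|\hat\beta-\beta^*|_2^2 .$$

**Assumption 2.2.** We have $n\le p$, $2p\le d\le p^2$, $k_1,k_2\ge2$ and $C_0k_1\le s\le n/L$, where $C_0$ is sufficiently large.

**Assumption 2.3.** We have $s\le n/L^4$ and $k_2\vee s\le p^{1/10}$.

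Only the lower bounds use Assumption 2.3. They hold already when all equations share one list of independent instruments. The upper bounds allow a different list for each equation, as in Zhu (2018).

### 2.1 Finite sample bounds

**Theorem 2.1** (Minimax rate). *Let Assumptions 2.1 and 2.2 hold, and let $n\ge C_0k_1k_2L$. Define*
$$\Xi(s)=\frac{k_2L}{n}+\min\Big\{\frac{R^2k_*L}{n},\ Rk_*\sqrt{\frac{L}{ns}},\ \frac{k_2}{s}\Big\}. \tag{3}$$
*Then $\mathcal R(s)\le C\,\Xi(s)$. If Assumption 2.3 also holds and $R\ge k_2\sqrt{L/n}$, then $\mathcal R(s)\ge c\,\Xi(s)$.*

The minimum in (3) is constant in $s$ up to $s_1=n/(R^2L)$. It decreases like $s^{-1/2}$ up to $s_1(k_2/k_*)^2$, and like $s^{-1}$ afterwards. At $s=\lfloor n/L\rfloor$ the upper bound is the exogenous rate $k_2L/n$, so the additional error is caused by the budget. When $k_1\le k_2$, the upper bound is attained without letting the questions to one equation depend on the answers from another. Interaction then does not improve the rate.

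**Corollary 2.1** (Unavoidable accumulation). *Under all the conditions of Theorem 2.1, if $k_1\le k_2$ and $s\le n/(R^2L)$, then*
$$\mathcal R(s)\asymp\frac{(R^2k_1+k_2)L}{n}.$$

Thus the factor $\sqrt{k_2}$ multiplying $T_0$ in (2) can be removed, but $T_0$ itself cannot.

For an example, ignore logarithms and take $p=n^{10}$, $k_1=n^{0.3}$ and $k_2=R^2=n^{0.4}$.

| Budget $s$ | Minimax squared error |
|---|---|
| $n^{0.3}$ to $n^{0.6}$ | $n^{-0.3}$ |
| $n^{0.6}$ to $n^{0.8}$ | $s^{-1/2}$ |
| $n^{0.8}$ to $n$ | $n^{0.4}/s$ |

### 2.2 The sample size required for consistency

The product $k_1k_2L$ enters Zhu's analysis through the restricted eigenvalue of the fitted regressors (her Lemma A.3). The next result shows how large a budget is needed to go below that product.

**Theorem 2.2** (Sample size threshold). *Let Assumptions 2.1 and 2.2 hold with $R=\sqrt{k_2}$, and put*
$$n^*=k_2L\,(1\vee k_1^2/s).$$
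*Then $\mathcal R(s)\le C\sqrt{n^*/n}$. If Assumption 2.3 also holds, $k_1\ge5$ and $n\le n^*$, then $\mathcal R(s)\ge c$.*

For $s\asymp k_1$ the threshold is $k_1k_2L$. It reaches the exogenous value $k_2L$ only when $s$ has order at least $k_1^2$.

**Remark.** The proofs show that the squared error exceeds a constant multiple of each lower bound with probability at least $1/25$, for some $P\in\mathcal P$. The lower bounds therefore extend to estimators that agree with a member of $\mathcal A_s$ with probability at least $0.99$, uniformly over $\mathcal P$.

## 3 Future directions

We have not determined the exact rate for $n/L^4<s<n/L$, and the exponent $1/10$ in Assumption 2.3 is not optimized. The estimators in our upper bounds use exhaustive search and knowledge of $k_1,k_2,R$ and $\kappa$. Adaptive convex versions would be useful, as would extensions to approximately sparse and non-Gaussian models. Our lower bounds do not restrict estimators that use entire columns of $X$, such as the control function estimator or the moment estimators cited above.

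## A Appendix: Main proofs

### A.1 Weak instruments and common shocks

In Sections A.1–A.3, Assumptions 2.2 and 2.3 hold. Since $C_0\le p^{1/10}$, we may take $p$ to be large. All equations share an $n\times d$ matrix $Z$ of independent standard normals, with columns $z_1,\dots,z_d$.

Fix a set $A$ of $k$ regressors, integers $1\le k_0\le r$, and $a>0$. Put $\theta=k_0/(2r)$ and $c_0=10^{-7}$, and require
$$k\vee r\le p^{1/10},\qquad a^2\le c_0L/n,\qquad ka^2\theta^2s\le c_0. \tag{4}$$
Let $I_1,\dots,I_r$ be disjoint sets of $N=\lfloor p/(2r)\rfloor$ instruments each.

Let $\xi\in\{0,1\}^{r\times k}$ have independent columns. Each column consists of independent Bernoulli$(\theta)$ entries, conditioned on their sum being at most $k_0$. Markov's inequality gives $P\{{\rm Bin}(r-1,\theta)\ge k_0\}\le1/2$, so
$$\theta/2\le P(\xi_{hj}=1)\le\theta. \tag{5}$$

Given fixed vectors $\pi_j^0$, set, for $j\in A$,
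$$X_j=Z\pi_j^0+a\sum_{h=1}^r\{\xi_{hj}w_h+(1-\xi_{hj})e_{hj}\}+\sqrt{1-a^2}\,e_j+e_j', \tag{6}$$
where all the $e$'s are independent $N(0,I_n)$ vectors. We consider two choices of the $w_h$.

- **Planted.** Take $w_h=z_{U_h}$, with the $U_h$ independent and uniform on $I_h$. The first-stage coefficient matrix gains a term $\Delta$ with entries $\Delta_{U_h,j}=a\xi_{hj}$ and zeros elsewhere.
- **Spurious.** Take the $w_h$ to be new independent $N(0,I_n)$ vectors. They then belong to the first-stage errors.

In both cases, given $\xi$ and $U$, the covariance matrix of the first-stage errors in $A$ has operator norm at most
$$2+ra^2+a^2\|\xi\|_{\rm op}^2. \tag{7}$$

**Lemma A.1.** *Suppose (4) holds. Let $Y$ and the regressors outside $A$ be fixed functions of $Z$ and of further variables independent of everything above. For every procedure in $\mathcal A_s$, the laws of its output in the planted and spurious cases, averaged over $\xi$ and $U$, are within total variation distance $Cp^{-1/200}\le1/20$.*

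**Proof.** Change $w_1,\dots,w_r$ from planted to spurious one at a time. At step $h$, condition on the seed, the further variables, the instruments outside $I_h$, and all variables in (6) with an index $h'\ne h$. These have the same law before and after the step.

If $\sum_{h'\ne h}\xi_{h'j}=k_0$, then $\xi_{hj}=0$, and we also condition on the remaining noise of equation $j$. For the other $j\in A$, the $\xi_{hj}$ are conditionally independent Bernoulli$(\theta)$. For these $j$, the regressor $X_j$ is a known function of $W=(z_l)_{l\in I_h}$ plus $V_j+e_j'$, where
$$V_j=a\{\xi_{hj}w_h+(1-\xi_{hj})e_{hj}\}+\sqrt{1-a^2}\,e_j .$$
All other data are functions of $W$. A question about $X_j$ is equivalent to a question of the same type about $V_j+e_j'$. Lemma B.4 therefore bounds the effect of the step by $Cp^{-1/200}/r$. Summing over $h$ proves the claim. $\square$

### A.2 The lower bound in Theorem 2.1

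*The exogenous term.* This part is the usual Fano argument (Raskutti, Wainwright and Yu, 2011). Take $X_j=z_j+\eta_j$, with all errors independent standard normal. Let
$$\beta^*=c\,(\sqrt{L/n}\wedge k_2^{-1/2})\,1_S,\qquad |S|=k_2 .$$
These vectors lie in $\mathcal B$ if $R\ge k_2\sqrt{L/n}$ or $R=\sqrt{k_2}$. The Varshamov–Gilbert bound supplies $\exp(c'k_2L)$ sets $S$ whose symmetric differences have size at least $k_2/2$. The pairwise Kullback–Leibler divergences are at most $2c^2k_2L$. For small $c$, Fano's inequality shows that
$$\mathcal R(s)\gtrsim 1\wedge k_2L/n. \tag{8}$$

*The accumulation term.* Let $k=\lceil R^2/2\rceil$, so that $R^2/2\le k\le R^2$. Put $A=\{1,\dots,k\}$ and $k_0=\lfloor k_*/2\rfloor$. For an integer $r\in[k_0,\lfloor k_2/2\rfloor]$, set
$$a^2=c_0\min\{L/n,\ 1/(k\theta^2s)\}.$$
Then (4) holds. Choose the $I_h$ inside $\{k+1,\dots,p\}$. Only the first $p$ instruments have nonzero coefficients, so we regard $\Delta$ as a $p\times p$ matrix.

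Use (6) with $Z\pi_j^0=z_j$ for $j\in A$. For $j\notin A$, let $X_j=z_j+\eta_j$. Finally, let
$$Y=\sum_{j\le p}z_j\beta^0_j+\zeta,\qquad \beta^0=\frac{1_A}{2\sqrt k},$$
where $\zeta$ and these $\eta_j$ are independent standard normal vectors.

In the spurious case the first-stage matrix is $I$ and $\beta^*=\beta^0$. In the planted case it is $I+\Delta$. Since $\Delta^2=0$, the coefficient vector is then $\beta^*=\beta^0-\Delta\beta^0$. In both cases $\epsilon=\zeta-\eta\beta^*$ is independent of $Z$.

These distributions belong to $\mathcal P$ for every $\xi$ and $U$. Indeed, $n\ge C_0k_1k_2L$ gives
$$\|\Delta\|_{\rm op}^2\le a^2kk_0\le1/4,\qquad ak_0\le1,\qquad ra^2\le1 .$$
Together with (7), this verifies the eigenvalue and variance conditions. Moreover, $1+k_0\le k_1$ and $k+r\le k_2$, while $|\beta^*|_2\le3/4$ and $|\beta^*|_1\le(1+ak_0)\sqrt k/2\le R$.

The sum of the entries of $\xi$ is at most $kk_0$, and by (5) its mean is at least $kk_0/4$. It is therefore at least $kk_0/8$ with probability at least $1/7$. On that event, the Cauchy–Schwarz inequality gives
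$$|\Delta\beta^0|_2^2\ge\delta^2:=\frac{a^2kk_0^2}{256r}\asymp\min\Big\{\frac{kk_0^2L}{nr},\ \frac rs\Big\}. \tag{9}$$

Consider the event $|\hat\beta-\beta^0|_2<\delta/2$. If it fails with probability at least $1/20$ in the spurious case, the risk is at least $c\delta^2$. Otherwise Lemma A.1 gives it probability at least $9/10$ in the planted case. Then $|\hat\beta-\beta^*|_2\ge\delta/2$ with probability at least $1/7-1/10>1/25$. In either case $\mathcal R(s)\ge c\delta^2$.

It remains to choose $r$. The two terms in (9) are equal at $r^*=k_0\sqrt{ksL/n}$.

- If $r^*\le k_0$, take $r=k_0$. Then $\delta^2\asymp R^2k_*L/n$.
- If $r^*\ge\lfloor k_2/2\rfloor$, take $r=\lfloor k_2/2\rfloor$. Then $\delta^2\asymp k_2/s$.
- Otherwise take $r=\lfloor r^*\rfloor$. Then $\delta^2\asymp Rk_*\sqrt{L/(ns)}$.

Combining this with (8) completes the proof. $\square$

### A.3 The lower bound in Theorem 2.2

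By (8), we may assume $ns\le k_1^2k_2L$. Since $n\ge sL^4$ and $s\ge k_1$, this implies $k_2\ge L^3$. Put
$$k=\lfloor k_2/2\rfloor,\qquad k_0=k_1-4,\qquad r=s,\qquad a^2=\frac{c_1}{k\theta^2s},\qquad c_1=\frac{c_0}{300}.$$
Because $k\ge k_2/3$ and $k_0\ge k_1/5$, condition (4) holds. Also $ra^2\le1$.

For every large even number of vertices there is a 3-regular graph whose second adjacency eigenvalue is at most $2.9$ (Friedman, 2008). Let $\mathcal L$ be the Laplacian of such a graph on $\{1,\dots,2k\}$. Its columns are 4-sparse, it annihilates $v=(2k)^{-1/2}(1,\dots,1)^T$, and its other eigenvalues lie in $[0.1,6]$.

Let $\Pi^0=(\pi_1^0,\dots,\pi_p^0)$ equal ${\rm diag}(\mathcal L,I_{p-2k})$ in its first $p$ rows and zero below. Choose the $I_h$ inside $\{p+1,\dots,2p\}$. Split $\{1,\dots,2k\}$ into halves $A_1,A_2$, and put
$$\beta^{(1)}=k^{-1/2}1_{A_1},\qquad\beta^{(2)}=-k^{-1/2}1_{A_2}.$$
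Both vectors lie in $\mathcal B$, and $\Pi^0\beta^{(1)}=\Pi^0\beta^{(2)}$. Set $Y=Z\Pi^0\beta^{(1)}+\zeta$ and $X_j=z_j+\eta_j$ for $j>2k$, with independent standard normal errors.

Apply (6) independently on the two halves. In mixture 1, the half $A_1$ is spurious and $A_2$ is planted. In mixture 2 their roles are reversed. In mixture $i$ we have $\Delta\beta^{(i)}=0$, so (1) holds with $\beta^*=\beta^{(i)}$. By Lemma A.1, each output law is within $1/20$ of the law obtained when both halves are spurious. The two output laws are thus within $1/10$ of each other.

We now check the eigenvalue conditions. The row sums of $\xi$ are binomial, with mean between $k\theta/2$ and $k\theta$. Furthermore,
$$k\theta\ge\frac{k_1k_2}{30s}\ge\frac{n}{30k_1L}\ge\frac{L^3}{30}.$$
By Chernoff's bound, all row sums in both halves lie in $[k\theta/4,2k\theta]$ with probability at least $0.95$. The squared operator norm of a nonnegative matrix is at most its largest row sum times its largest column sum. Hence, on this event,
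$$a^2\|\xi\|_{\rm op}^2\le2a^2k\theta k_0=4c_1,\qquad|\Delta v|_2^2\ge\frac{ra^2(k\theta/4)^2}{2k}=\frac{c_1}{32}.$$

Write $x\in\mathbb R^{2k}$ as $\alpha v+x_\perp$ with $x_\perp\perp v$. Then
$$|x_\perp|_2\le10|\mathcal Lx|_2,\qquad|\alpha|\sqrt{c_1/32}\le|\Delta x|_2+2\sqrt{c_1}\,|x_\perp|_2 .$$
Since $\Pi^0$ and $\Delta$ occupy different rows, the singular values of $\Pi^0+\Delta$ lie between two positive universal constants. With (7), the distribution belongs to $\mathcal P$.

Finally, $|\beta^{(1)}-\beta^{(2)}|_2=\sqrt2$. Under one of the mixtures the error is therefore at least $1/\sqrt2$ with probability at least $0.45$. Discarding the exceptional values of $\xi$ leaves probability at least $0.4$. $\square$

### A.4 The upper bounds

Put $\lambda=\sqrt{L/n}$, and split the sample into three parts of size $\lfloor n/3\rfloor$. For linear functions of one draw of the instruments, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2(P)$. A subscript $n$ denotes the empirical version on the part being used. We always condition on the earlier parts.

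Every estimator below lies in $\mathcal B$. We may therefore ignore events of probability $C/d$, and assume that the bound being proved is smaller than any fixed constant.

*First stage.* Let $\mathcal K$ be the set of $k_1$-sparse vectors with entries in $n^{-1}\mathbb Z\cap[-\kappa-1,\kappa+1]$. An element of $\mathcal K$ is identified by $Ck_1$ questions of type (a). Since $|\pi_j^*|_2\le\kappa$, some $\bar\pi_j\in\mathcal K$ is within $\sqrt{k_1}/n$ of $\pi_j^*$.

Let $\hat\pi_j$ be the least squares estimate over $\mathcal K$ on the first part. Lemma B.5 gives $\max_j|\hat\pi_j-\pi_j^*|_2\le C\sqrt{k_1}\lambda$. Put $\hat X_j=Z_j\hat\pi_j$ and $D=X^*-\hat X$. Then
$$\|Dv\|\le C\sqrt{k_1}\lambda|v|_1\quad\text{for all }v. \tag{10}$$
If $n\ge C_0k_1k_2L$, it follows that
$$\|Dv\|\le\tfrac12\|X^*v\|\quad\text{for all }2k_2\text{-sparse }v. \tag{11}$$
By Lemma B.5, both inequalities also hold for the empirical norms on the second part.

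*Bound 1: $(R^2k_1+k_2)\lambda^2$.* Minimize $\|Y-\hat Xb\|_n$ over $\mathcal B$ on the second part, and let $v$ be the estimation error. Lemma B.5 and (10) give $\|\hat Xv\|\le C(R\sqrt{k_1}+\sqrt{k_2})\lambda$. The bound follows from $|v|_2\le C(\|\hat Xv\|+\|Dv\|)$ and $|v|_1\le2R$.

*Bound 2: $R^2k_2\lambda^2$, when $n\ge C_0k_1k_2L$.* Using the second part, ask equation $j$ for
$$\check\pi_j\in\arg\min_{\pi\in\mathcal K}\max_l|\langle\hat X_l,X_j-Z_j\pi\rangle_n|,$$
and put $\check X_j=Z_j\check\pi_j$. By Lemma B.5, the empirical inner products of every $\hat X_l$ with every $\eta_j$, and with $\eta\beta^*+\epsilon$, are at most $C\lambda$ in absolute value. Comparison with $\bar\pi_j$ then gives $\max_{l,j}|\langle\hat X_l,\check X_j-X_j^*\rangle_n|\le C\lambda$. Hence, uniformly over $l$ and $b\in\mathcal B$,
$$\langle\hat X_l,Y-\check Xb\rangle_n=\langle\hat X_l,X^*(\beta^*-b)\rangle_n+O(R\lambda).$$
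Choose $b\in\mathcal B$ to minimize the largest absolute value of the left side. By (11), its error $v$ satisfies
$$c|v|_2^2\le\langle\hat Xv,X^*v\rangle_n\le CR\lambda|v|_1\le CR\sqrt{k_2}\,\lambda|v|_2 .$$

*Bound 3: $k_2/s$, when $n\ge C_0k_1k_2L$.* Let $\mathcal C\subset\mathcal B$ be a $\lambda$-net with $\log|\mathcal C|\le Ck_2L$. Apply Lemma B.6 with $\mathcal T=\{\hat X(b-b'):b,b'\in\mathcal C\}$. Let $b_0\in\mathcal C$ be nearest to $\beta^*$, and put $v=b_0-\hat b$. Since $\lambda^2\le1/s$, that lemma and (11) give
$$\tfrac12\|X^*v\|^2\le\langle\hat Xv,X^*v\rangle\le C\sqrt{k_2/s}\,\|X^*v\| .$$
Thus $|\hat b-\beta^*|_2^2\le Ck_2/s$.

*Bound 4: $k_2\lambda^2+Rk_1\lambda/\sqrt s$.* For $b\in\mathcal B$, the function $Db$ is a combination of instruments whose coefficients have $l_1$-norm at most $\Gamma:=CRk_1\lambda$. If $\Gamma\sqrt s<1$, Bound 1 already suffices. Otherwise put
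$$q=\lceil\Gamma\sqrt s\rceil,\qquad\varepsilon^2=k_2\lambda^2+\Gamma/\sqrt s .$$

Let $\mathcal G$ consist of all averages of $q$ terms, each equal to zero or to $\pm\Gamma$ times one instrument. Then $\log|\mathcal G|\le CqL$. Sampling the $q$ terms independently with mean $Db$ shows that every $Db$ is within $\Gamma\sqrt{\kappa/q}\le C\varepsilon$ of $\mathcal G$. This is Maurey's argument (Pisier, 1981). Note also that $qL/n\le q/s\le2\varepsilon^2$.

On the second part, let $\hat f$ be the least squares fit to $Y$ over $\{\hat Xb+g:b\in\mathcal B,\ g\in\mathcal G\}$. By Lemma B.5, $\|\hat f-X^*\beta^*\|\le C\varepsilon$. For a suitable $C_1$, the same lemma shows that
$$\mathcal C_0=\Big\{b\in\mathcal B:\min_{g\in\mathcal G}\|\hat f-\hat Xb-g\|_n\le C_1\varepsilon\Big\}$$
contains $\beta^*$, and that each $b\in\mathcal C_0$ has a $g\in\mathcal G$ with $\|X^*\beta^*-\hat Xb-g\|\le C\varepsilon$. Now
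$$X^*(\beta^*-b)=(X^*\beta^*-\hat Xb-g)+g-Db .$$
So there is an $f_b\in\mathcal T:=\mathcal G-\mathcal G$ with $\|X^*(\beta^*-b)-f_b\|\le C_2\varepsilon$.

Let $\mathcal C$ be a maximal $3\sqrt\kappa C_2\varepsilon$-separated subset of $\mathcal C_0$. Distinct elements of $\mathcal C$ have distinct $f_b$, so $|\mathcal C|\le|\mathcal T|$. Also, $\mathcal C$ contains a point within $C\varepsilon$ of $\beta^*$. Lemma B.6, applied with $f=f_{\hat b}$, gives
$$\|f\|^2\le\langle f,X^*(\beta^*-\hat b)\rangle+C_2\varepsilon\|f\|\le C\varepsilon\|f\| .$$
Therefore $|\hat b-\beta^*|_2\le C\varepsilon$.

*Conclusion.* Each procedure uses at most $Ck_1+s/2\le s$ questions per equation. If $k_1\le k_2$, Bounds 1, 3 and 4 give Theorem 2.1. If $k_1>k_2$, Bounds 2 and 3 suffice, because the middle term of the minimum in (3) is then the geometric mean of the other two. Bound 4 with $R=\sqrt{k_2}$ gives Theorem 2.2. $\square$

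## B Technical lemmas

In Lemmas B.1–B.4, condition (4) and Assumptions 2.2 and 2.3 hold. Let $\gamma=N(0,I_n)$ and $B=22sL$. Then $a^2BL^2\le10^{-5}$.

Let $\ell(w,\cdot)$ be the density of $N(aw,(1-a^2)I_n)$ with respect to $\gamma$, and put
$$\phi=1-\theta+\theta\ell,\qquad Q(w,x)=(w^Tx)^2-|x|_2^2-|w|_2^2+n .$$
We have $\phi\ge1/2$ and $\int Q(w,x)\,d\gamma(x)=0$. In $L_2(\gamma\otimes\gamma)$,
$$\|\phi\|_2^2\le\|\ell\|_2^2=(1-a^2)^{-n}\le p^{1/200}. \tag{12}$$

The first lemma bounds a quantity that is quadratic in a density by one that is linear in it. This linearity will allow arbitrary interaction.

**Lemma B.1.** *Let $f\le e^B$ be a probability density with respect to $\gamma$. Put*
$$F(w)=\int\ell(w,x)f(x)\,d\gamma(x),\qquad M(w)=\int Q(w,x)f(x)\,d\gamma(x).$$
*Outside a set of $\gamma$-measure $2d^{-20}$,*
$$(F(w)-1)^2\le2a^2M(w)+10a^2B .$$

**Proof.** Let $\mu$ and $\Sigma$ be the mean and covariance of $f\gamma$. Write $f_t$ for the Hermite component of $f$ of degree $t$, and $T_\alpha f=\sum_t\alpha^tf_t$. Then
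$$F=T_af=1+a\mu^Tw+J(w),\qquad J=\sum_{t\ge2}a^tf_t .$$
Gaussian hypercontractivity (Nelson, 1973) states that $\|T_\alpha g\|_q\le\|g\|_{q'}$ when $1<q'\le q$ and $\alpha^2\le(q'-1)/(q-1)$. Consequently,
$$\sum_tB^{-t}\|f_t\|_2^2\le\|f\|_{1+1/B}^2\le e^2 .$$
Take $q=20L$, so that $qa^2B\le1$. A second application gives
$$\|J\|_q^2\le\sum_{t\ge2}(qa^2)^t\|f_t\|_2^2\le e^2(qa^2B)^2 .$$
By Markov's inequality, $J^2\le e^4(qa^2B)^2\le a^2B$ outside a set of measure $d^{-20}$.

For the linear term, direct calculation gives
$$(\mu^Tw)^2-M(w)=w^T(I-\Sigma)w+{\rm tr}\,\Sigma-n+|\mu|_2^2 .$$
Therefore
$$\log\int e^{\{(\mu^Tw)^2-M(w)\}/2}d\gamma(w)=\tfrac12\big({\rm tr}\,\Sigma-n+|\mu|_2^2-\log\det\Sigma\big).$$
The right side is ${\rm KL}(N(\mu,\Sigma)\,\|\,\gamma)$. The Gaussian law maximizes entropy for a given covariance, so this is at most $\int f\log f\,d\gamma\le B$. Hence $(\mu^Tw)^2\le M(w)+4B$ outside a set of measure $e^{-B}\le d^{-20}$. Substitute both bounds into $(F-1)^2\le2a^2(\mu^Tw)^2+2J^2$. $\square$

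For the next two lemmas, fix a deterministic procedure that questions $X_j=V_j+e_j'$, $j\le k$, where the $e_j'$ are independent with law $\gamma$. Under the reference law $P_0$, the $V_j$ are also independent with law $\gamma$.

By Gram–Schmidt orthogonalization, we may assume that the type (b) vectors used for each equation are orthonormal. By adding constant questions, we may assume that every equation is questioned exactly $s$ times. Let $O_t$ denote the first $t$ answers.

**Lemma B.2.** *Under $P_0$ and given $O_t$, the $V_j$ are independent, with densities $f_{j,t}$ relative to $\gamma$. Each step changes at most one of these densities. For all $j$ and $t$,*
$$E_0\log\|f_{j,t}\|_\infty\le2sL,\qquad P_0(\|f_{j,t}\|_\infty>e^B)\le2d^{-20}.$$

**Proof.** A sequence $o$ of answers determines the questions that were asked. The type (b) answers of equation $j$ define an affine subspace. Let $q_{j,t}(o\mid v)$ be the integral of the $N(v,I_n)$ density over the points of that subspace consistent with the type (a) answers, using Lebesgue measure on the subspace. Then $q_{j,t}(o\mid v)\le1$.

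Use counting measure for type (a) answers and Lebesgue measure for type (b) answers. By Fubini's theorem and induction on $t$, the density of $O_t$ given $(V_j)=(v_j)$ is $\prod_jq_{j,t}(o\mid v_j)$. Put $q_{j,t}(o)=\int q_{j,t}(o\mid v)\,d\gamma(v)$. Bayes' formula gives the first two assertions, with
$$f_{j,t}(v)=q_{j,t}(O_t\mid v)/q_{j,t}(O_t)\le1/q_{j,t}(O_t).$$

Let $\varrho(o)$ be the product, over the answers $y$ of equation $j$, of $1/d$ for type (a) and $\frac12(1+|y|)^{-2}$ for type (b). Then $\varrho\prod_{i\ne j}q_{i,t}$ is a probability density: it describes a run in which equation $j$ answers at random. Thus
$$E_0(\varrho/q_{j,t})\le1,\qquad 1/\varrho\le(d+4+4|X_j|_2^2)^s .$$
Here $|X_j|_2^2\sim2\chi_n^2$ and $n\le d$. Jensen's inequality gives the bound on the expectation. Each of the events $\varrho/q_{j,t}>d^{20}$ and $1/\varrho>d^{2s}$ has probability at most $d^{-20}$, which gives the tail bound. $\square$

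Suppose instead that the $V_j$ are independent with density $\phi(w,\cdot)$. By Lemma B.2, the likelihood ratio of $O_t$ relative to $P_0$ is
$$\Lambda_t(w)=\prod_j\Phi_{j,t}(w),\qquad\Phi_{j,t}(w)=\int\phi(w,x)f_{j,t}(x)\,d\gamma(x)\ge\tfrac12 .$$
We omit $t$ when $t=ks$. Extend $P_0$ by an independent vector $w\sim\gamma$.

**Lemma B.3.** *There is an event $S$, determined by $w$ and the answers, such that*
$$E_0[\Lambda1_S]\le2p^{1/200}/d,\qquad E_0[\Lambda^21_{S^c}]\le2p^{1/200}.$$

**Proof.** Define
$$\psi=1+2\theta(\ell-1)+\theta^2(2a^2Q+10a^2B),$$
$$\Psi_{j,t}=\int\psi(w,x)f_{j,t}(x)\,d\gamma(x),\qquad\Omega_t=\prod_j\Psi_{j,t}.$$
Conditional independence gives $\Omega_t=E_0[\prod_j\psi(w,V_j)\mid w,O_t]$. The product is integrable because $\int|\psi(w,x)|\,d\gamma(x)$ is bounded by a polynomial in $|w|_2$. Thus $\Omega_t$ is a martingale, as are $\Lambda_t$, $\Phi_{j,t}$ and $\Psi_{j,t}$. By (4),
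$$\Omega_0=(1+10\theta^2a^2B)^k\le d^{220c_0}\le p^{1/200}.$$

Call time $t$ *good* if $\Phi_{j,t}^2\le\Psi_{j,t}$ for every $j$. Time $0$ is good. At a good time, $\Lambda_t^2\le\Omega_t$ and every $\Psi_{j,t}\ge1/4$. Let $\mathcal E$ be the event that some time is not good. Under $P_0$, the vector $w$ is independent of the answers. Lemmas B.1 and B.2 therefore give
$$P_0(\mathcal E)\le4k^2s\,d^{-20}\le d^{-18}.$$

Let $S$ be the event that some time $t$ is not good or has $\Omega_t>d^2$. Let $T$ be the first such time, with $T=ks$ on $S^c$. Then $T\ge1$, and $S$ is determined at time $T$. Only one factor changes at step $T$, so
$$\Lambda_T\le2d\max_j\Phi_{j,T},\qquad|\Omega_T|\le4d^2\max_j|\Psi_{j,T}| .$$
By (4), (12) and $\|Q\|_2\le Cn$, both $\phi$ and $\psi$ have $L_2$-norm at most $d$. Conditional Jensen's inequality shows that $\Lambda_T$ and $\Omega_T$ have $L_2(P_0)$-norm at most $4d^3\sqrt k\le d^4$. By Cauchy–Schwarz, $E_0[\Lambda_T1_{\mathcal E}]$ and $E_0[|\Omega_T|1_{\mathcal E}]$ are each at most $d^{-5}$. Optional stopping now yields
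$$E_0[\Omega_T1_{\mathcal E^c}]\le p^{1/200}+d^{-5},$$
and $\Omega_T\ge0$ on $\mathcal E^c$.

On $S^c\subset\mathcal E^c$ we have $\Lambda^2\le\Omega_T$, which proves the second claim. On $S\cap\mathcal E^c$ we have $\Lambda_T\le\sqrt{\Omega_T}\le\Omega_T/d$. Since $E_0[\Lambda1_S]=E_0[\Lambda_T1_S]$, the first claim follows too. $\square$

**Lemma B.4.** *Let $W=(W_1,\dots,W_N)\sim\gamma^{\otimes N}$, with $N=\lfloor p/(2r)\rfloor$, and let the procedure depend arbitrarily on $W$. Given $W$ and $w$, let the $V_j$ be independent with density $\phi(w,\cdot)$. Consider two cases: $w$ is a uniformly chosen member of $W$, or $w\sim\gamma$ is independent of $W$. The two laws of $(W,O_{ks})$ are within total variation distance $Cp^{-1/200}/r$.*

**Proof.** Under $P_0$, take $W$, the $V_j$ and $w$ to be independent. Lemmas B.2 and B.3 apply conditionally on $W$. The two laws have densities $N^{-1}\sum_l\Lambda(W_l)$ and $\int\Lambda\,d\gamma$ relative to $P_0$.

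The function $\Lambda$ depends on $W$, so the law of large numbers does not apply directly. We replace $\Lambda$ by an unbiased estimate that carries little information about $W$.

Put $\tau=rp^{1/100}$ and $m=\lceil k\tau\rceil$. Given $W$ and the answers, draw independent points $x_{j,i}\sim f_j\gamma$ for $j\le k$ and $i\le m$. Call this array $\mathbf x$, and set
$$\hat\Lambda(w)=\prod_j\frac1m\sum_{i=1}^m\phi(w,x_{j,i}),\qquad\tilde\Lambda=\hat\Lambda\wedge\tau .$$
These functions are determined by $\mathbf x$, and the conditional mean of $\hat\Lambda$ is $\Lambda$. By Jensen's inequality, the total variation distance is at most
$$E_0\Big(\int\hat\Lambda\,d\gamma-\frac1N\sum_l\hat\Lambda(W_l)\Big)_+\le E_0\big[\hat\Lambda(w)1\{\hat\Lambda(w)>\tau\}\big]+E_0\Theta, \tag{13}$$
where $\Theta=|\int\tilde\Lambda\,d\gamma-N^{-1}\sum_l\tilde\Lambda(W_l)|$.

*The first term.* Let $K=\sum_j\Phi_j^{-1}\int\phi(w,x)^2f_j(x)\,d\gamma(x)$. Conditional independence and (12) give
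$$E_0[\Lambda K]=\sum_jE_0\Big[\phi(w,V_j)^2\prod_{i\ne j}\phi(w,V_i)\Big]\le kp^{1/200}.$$
Since $\Phi_j\ge1/2$, the conditional second moment of $\hat\Lambda(w)$ is at most $\Lambda^2e^{2K/m}$. Split the expectation over $S$, over $\{K>m/2\}$, and over the remaining event. By Lemma B.3, the first term in (13) is at most
$$E_0[\Lambda1_S]+\frac2mE_0[\Lambda K]+\frac e\tau E_0[\Lambda^21_{S^c}]\le\frac{Cp^{1/200}}\tau=\frac{Cp^{-1/200}}r .$$

*The second term.* We use the change-of-measure argument of Russo and Zou (2016) and Xu and Raginsky (2017). By convexity and Lemma B.2, the divergence of the law of $(W,\mathbf x)$ from $\gamma^{\otimes(N+km)}$ is at most
$$m\sum_jE_0\int f_j\log f_j\,d\gamma\le2mksL .$$
Under that product law, Hoeffding's lemma gives $Ee^{t\Theta}\le2e^{t^2\tau^2/(8N)}$ for $t>0$. The Donsker–Varadhan inequality therefore gives
$$E_0\Theta\le\inf_{t>0}\Big\{\frac{2mksL+\log2}{t}+\frac{t\tau^2}{8N}\Big\}\le\tau\sqrt{2mksL/N}.$$
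Now use $m\le2k\tau$, $N\ge p/(4r)$ and $k,r,s\le p^{1/10}$. We obtain
$$rE_0\Theta\le4r^3k\sqrt{sL}\,p^{3/200-1/2}\le4\sqrt L\,p^{-7/200}\le Cp^{-1/200}.\qquad\square$$

The last two lemmas are standard concentration arguments, stated in the setting of Section A.4.

**Lemma B.5.** *Let $2L\le H\le cn$. Let $\mathcal V$ be a union of at most $e^H$ spaces of linear functions of the instruments, each of dimension at most $H$. Let $u$ be centered Gaussian noise of bounded variance, independent of the instruments. With probability at least $1-Ce^{-H}$, every $f\in\mathcal V$ satisfies*
$$\tfrac12\|f\|\le\|f\|_n\le2\|f\|,\qquad|\langle f,u\rangle_n|\le C\sqrt{H/n}\,\|f\|_n .$$
*Suppose further that $y=\mu+u$, with $\mu$ linear in the instruments, and that $\hat f$ minimizes $\|y-f\|_n$ over a set $\mathcal F$ with $\mathcal F-\mathcal F\subset\mathcal V$. Then, for any fixed $f_0\in\mathcal F$, with probability at least $1-Ce^{-H}$,*
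$$\|\hat f-f_0\|\le C\big(\|\mu-f_0\|+\sqrt{H/n}\big).$$

**Proof.** The singular values of an $n'\times h$ standard Gaussian matrix lie within $\sqrt h+t$ of $\sqrt{n'}$ with probability at least $1-2e^{-t^2/2}$ (Vershynin, 2012, Corollary 5.35). Given the instruments, the squared length of the projection of $u$ on each space is a bounded multiple of a chi-squared variable with at most $H$ degrees of freedom. A union bound proves the first assertion. For the second, add the line through $\mu-f_0$ to $\mathcal V$ and use
$$\|\hat f-f_0\|_n^2\le2\langle\mu-f_0+u,\hat f-f_0\rangle_n.\qquad\square$$

**Lemma B.6.** *Let $\mathcal C\subset\mathcal B$ be a finite set, and let $\mathcal T$ be a finite set of linear functions of the instruments, both determined by the first two parts of the sample. Suppose $H:=L+\log(|\mathcal C||\mathcal T|)\le csL$. With at most $s/2$ questions per equation, one can select $\hat b\in\mathcal C$ such that, with probability at least $1-C/d$,*
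$$|\langle f,X^*(\beta^*-\hat b)\rangle|\le C\Big(\min_{b\in\mathcal C}|b-\beta^*|_2+\sqrt{\frac H{sL}}\Big)\|f\|\qquad\text{for all }f\in\mathcal T .$$

**Proof.** Take $m=\lfloor c'sL\rfloor$ observations from the third part. Put $\tilde X_{ij}=\lfloor X_{ij}+\omega_{ij}\rfloor$, with independent uniform $\omega_{ij}\in[0,1)$ drawn from the seed.

With probability at least $1-pe^{-m}\ge1-1/d$, every column of $\tilde X$ has $l_1$-norm at most $Cm$. There are at most $e^{C'm}$ such integer vectors. For small $c'$, each column can therefore be obtained with $\lfloor s/2\rfloor$ questions of type (a). Columns outside this set return a default answer.

Given the data, the rounding errors are independent, centered and bounded by $1$. Thus $Y-\tilde Xb$ has bounded sub-Gaussian norm for $b\in\mathcal B$, and
$$E[f\cdot(Y-\tilde Xb)]=\langle f,X^*(\beta^*-b)\rangle .$$
By Bernstein's inequality and a union bound, with probability at least $1-C/d$, all $f\in\mathcal T$ and $b\in\mathcal C$ satisfy $\|f\|/2\le\|f\|_m\le2\|f\|$ and
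$$|\langle f,Y-\tilde Xb\rangle_m-\langle f,X^*(\beta^*-b)\rangle|\le C\sqrt{H/m}\,\|f\| .$$
Let $\hat b$ minimize $\max_{f\in\mathcal T}|\langle f,Y-\tilde Xb\rangle_m|/\|f\|_m$ over $\mathcal C$, with $0/0=0$. Comparing $\hat b$ with the member of $\mathcal C$ nearest to $\beta^*$ proves the claim. $\square$
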